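# Optimal error bounds for approximating convex bodies by Benson type algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Löhne, Zhao and Shao approximate a convex body $Y\subset\mathbb R^q$ by applying a Benson type algorithm with tolerance $\varepsilon$ to a multiobjective program with $q+1$ objectives. They bound the Hausdorff error by $\varepsilon\sqrt{q^2+q-1}$, provided that the algorithm stops. We prove that the primal and the dual algorithm always stop, and we determine the best possible error in terms of the number $N$ of cuts. With $q+k$ linear objectives, $1\le k\le q$, it is $\sqrt{q/k}\,N^{-2/(q-1)}$ times the volume radius of $Y$ in the worst case, for small $\varepsilon$ and up to absolute constants. In particular, $2q$ objectives lower the error to $\varepsilon\sqrt q$ under the same bound on $N$. The proofs rest on a packing theorem, which also extends the volume-sensitive approximation bound of Arya and Mount to all norms, with an explicit singly exponential constant.

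## 1 Introduction

Let $X\subset\mathbb R^n$ be a convex body and let $G\in\mathbb R^{q\times n}$ have rank $q\ge2$. The *convex projection problem* asks for polytopes close to the image of $X$:

$$\text{approximate}\quad Y:=\{Gx\mid x\in X\}.\tag{CPP}$$

This task can be passed to a multiobjective solver. Let $e$ be the all-one vector. We call $A\in\mathbb R^{p\times q}$ *admissible* if $T_A:=\{t\in\mathbb R^q\mid At\ge-e\}$ is bounded. Such a matrix defines the program

$$\min\ AGx\quad\text{w.r.t. }\le_{\mathbb R^p_+}\quad\text{s.t. }x\in X,\tag{MOCP$_A$}$$

whose upper image is $\mathcal P=A[Y]+\mathbb R^p_+$. The primal and dual Benson type algorithms of [14], which go back to [6], compute an outer and an inner approximation $\mathcal P_{approx}$ of $\mathcal P$, respectively. From it one reads off

$$Y_{approx}:=\{y\in\mathbb R^q\mid Ay\in\mathcal P_{approx}\}.$$

The usual choice is $A=\binom{I}{-e^T}$, see [15, 21]. For this matrix, Löhne, Zhao and Shao [16] proved the tight estimate

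$$d_H(Y_{approx},Y)\le\varepsilon\sqrt{q^2+q-1},\tag{1}$$

where $\varepsilon>0$ is the tolerance and $d_H$ is the Euclidean Hausdorff distance. Kováčová and Rudloff [11] found sharp multipliers for other norms and for certain unbounded sets.

Estimate (1) presupposes that the algorithm stops. Moreover, the factor in front of $\varepsilon$ is meaningful only together with a bound on the effort, since multiplying $A$ by ten divides this factor by ten. We therefore improve (1) while controlling the number $N$ of cuts.

Let $r(K)$ be the radius of a ball with the same volume as $K$, and put $Y_\varepsilon:=Y+[-\varepsilon/2,\varepsilon/2]^q$. The letters $c,C$ denote positive absolute constants, which in particular do not depend on $q$. For $1\le k\le q$ write $q=q_1+\dots+q_k$ with positive integers differing by at most one. Let $A_k$ be the block diagonal matrix with blocks $\binom{I}{-e^T}\in\mathbb R^{(q_j+1)\times q_j}$. It has $q+k$ rows. We show that every run of either algorithm for $A=A_k$ stops and satisfies

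$$d_H(Y_{approx},Y)\ \le\ \varepsilon\Big(\sum_{j=1}^k(q_j^2+q_j-1)\Big)^{1/2}\ \le\ C\sqrt{\frac qk}\;\frac{r(Y_\varepsilon)}{N^{2/(q-1)}}\tag{2}$$

(Theorems 8 and 11; the right side is $+\infty$ if $N=0$). For $k=1$ the first inequality is (1), and for $k=q$ it gives the error $\varepsilon\sqrt q$. The first inequality is elementary, and the main work lies in the second.

No linear associated program does better. For *every* admissible matrix with $q+k$ rows there is an ellipsoid $Y$ on which *every* run with small tolerance has

$$d_H(Y_{approx},Y)\ \ge\ c\sqrt{\frac qk}\;\frac{r(Y)}{N^{2/(q-1)}}\tag{3}$$

(Theorem 16). Thus, for a given number of cuts, the method of [16] loses a factor of exact order $\sqrt q$. With $2q$ objectives this loss disappears. It also disappears with $q+1$ objectives if the primal and dual steps are combined. In that case the error is at most $\varepsilon$ in any prescribed norm, and our bound counts all convex programs solved over $X$ (Theorem 18).

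Convergence rates are known for other algorithms. Ararat, Ulus and Umer [2] truncate the upper image, minimize a norm and cut at a farthest vertex. They obtain the rate $N^{-2/(p-1)}$ for $p$ objectives, and Alshahrani [1] extends it to further norms. For $p=q+1$ this is $N^{-2/q}$. We know of no earlier termination proof for the primal algorithm of [14] with arbitrary vertex selection. Proposition 7 gives one for general multiobjective convex programs.

The exponent $2/(q-1)$ is that of Dudley's theorem [8]. It is attained by Kamenev's adaptive methods, which work directly on $Y$, and the idea of bounding the length of a run by a packing argument is his [10, 17]. The closest geometric results are two existence theorems. Arya and Mount [4] obtain Euclidean error $\varepsilon$ with $O((r(Y)/\varepsilon)^{(q-1)/2})$ facets, in fixed dimension and for bodies of width at least $\varepsilon$. Naszódi, Nazarov and Ryabogin [18] need $C^q\varepsilon^{-(q-1)/2}$ vertices when the error is measured by $Y$ itself. From [3, 4, 18] we take the idea of comparing regions near the boundary with polar regions through the volume product. The count of large regions follows the cap covering approach of [5].

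Section 2 collects notation and known facts, and Section 3 contains the packing theorem. The primal and dual algorithms are treated in Sections 4 and 5. Section 6 proves (3), Section 7 deals with the combined method, and Section 8 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $\omega_d$ for the volume of $\mathbb B\subset\mathbb R^d$, and $e^l$ for the unit vectors. We will use $\omega_d\le(18/d)^{d/2}$. The support function of $K$ is $h_K$, and its polar is $K^\circ=\{u\mid h_K(u)\le1\}$. Put

$$\Delta:=\{w\in\mathbb R^p_+\mid e^Tw=1\},\qquad \kappa(A):=\max_{t\in T_A}\|t\|,\qquad S_A:=T_A\cap(-T_A).$$

By the definition of $T_A$,

$$h_{T_A}(-A^Tw)\le1\qquad(w\in\Delta).\tag{4}$$

The first proposition is the argument of [16], written for a general matrix.

**Proposition 1.** *Let $A$ be admissible.*

*(i) If $\mathcal P\subseteq\mathcal P_{outer}$ and $\mathcal P_{outer}+\varepsilon e\subseteq\mathcal P$, then $Y\subseteq Y_{outer}\subseteq Y+\varepsilon T_A$.*

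*(ii) If $\mathcal P_{inner}=A[Z]+\mathbb R^p_+$ with $Z\subseteq Y$, and $\mathcal P+\varepsilon e\subseteq\mathcal P_{inner}$, then $Y_{inner}=Z$ and $Y\subseteq Y_{inner}+\varepsilon T_A$.*

*In both cases the Hausdorff error is at most $\varepsilon\kappa(A)$.*

*Proof.* The inequality $Ay+\varepsilon e\ge Ay'$ is equivalent to $y-y'\in\varepsilon T_A$. In (i), every $y\in Y_{outer}$ admits such a $y'\in Y$, and $Y\subseteq Y_{outer}$ is clear. In (ii), every $y\in Y$ admits such a $y'\in Z$. Finally, $Ay\ge Ay'$ makes $y-y'$ a recession direction of the bounded set $T_A$, so that $y=y'$. Hence $Y_{inner}=Z$. ∎

**Proposition 2.** *The matrix $A_k$ is admissible, and*

$$\kappa(A_k)^2=\sum_{j=1}^k(q_j^2+q_j-1)\le\frac{4q^2}{3k},\qquad S_{A_k}\subseteq[-1,1]^q,\qquad \operatorname{vol}S_{A_k}\ge1.$$

*Proof.* The set $T_{A_k}$ is a product of simplices. A factor of dimension $s$ has the vertices $-e$ and $-e+(s+1)e^l$, whose largest squared norm is $s^2+s-1$. Since the $q_j$ differ by at most one, $\sum q_j^2\le q^2/k+k/4$. Together with $q-3k/4\le q^2/(3k)$ this gives the first claim.

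The corresponding factor of $S_{A_k}$ is $\{t\in[-1,1]^s\mid |e^Tt|\le1\}$. For $t$ uniform in the cube, $e^Tt$ has an even unimodal density supported on $[-s,s]$. So the factor has volume at least $2^s/s\ge1$. ∎

By a *general MOCP* we mean the minimization of a continuous map $\Gamma:X\to\mathbb R^p$, $p\ge2$, with convex components. Its upper image is $\mathcal P=\Gamma[X]+\mathbb R^p_+$. We let $R$ be the largest of the numbers $\max_X\Gamma_l-\min_X\Gamma_l$. The algorithms use the scalar problems

$$\phi(w):=\min_{x\in X}w^T\Gamma(x),\tag{P$_1(w)$}$$

$$\min\{z\mid x\in X,\ \Gamma(x)\le v+ze\},\tag{P$_2(v)$}$$

$$\max\{\phi(w)-w^Tv\mid w\in\Delta\}.\tag{D$_2(v)$}$$

We omit multipliers for the constraints describing $X$, because the cuts do not involve them. By the minimax theorem, the last two problems have the same value. For optimal $(x,z)$ and $w$ we get $\phi(w)\le w^T\Gamma(x)\le w^Tv+z=\phi(w)$. Therefore

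$$w^T\Gamma(x)=\phi(w),\qquad \Gamma_l(x)=v_l+z\ \text{ whenever }w_l>0.\tag{5}$$

We need three known facts about volumes in $\mathbb R^d$.

* **(V1)** If a convex body $K$ contains $0$, then $\operatorname{vol}\operatorname{conv}(K\cup-K)\le2^d\operatorname{vol}K$ (Rogers and Shephard [19]).
* **(V2)** If $K=-K$ is a convex body, then $\pi^d/d!\le\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le\omega_d^2\le(2\pi)^d/d!$ (Kuperberg [12] and the Blaschke–Santaló inequality [20]).
* **(V3)** For measurable sets $F,L$ of finite volume, $\int_F\mathbf 1_L*\mathbf 1_L\le\int_{F^*}\mathbf 1_{L^*}*\mathbf 1_{L^*}$, where $F^*,L^*$ are the centred balls of the same volumes (Riesz; see [13, Theorem 3.7]).

## 3 A packing theorem

Let $L\subset\mathbb R^d$ be a convex body, $d\ge2$. For $y\in L$ consider the Macbeath region, translated to the origin, and its volume:

$$M(y):=(L-y)\cap(y-L),\qquad f(y):=\operatorname{vol}M(y).$$

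The next estimate is classical in fixed dimension, compare [5]. We need its dependence on $d$.

**Lemma 3.** *Let $V=\operatorname{vol}L$ and $t>0$. Then $\operatorname{vol}\{y\in L\mid f(y)\le tV\}\le6d\,t^{2/(d+1)}V$.*

*Proof.* Scale so that $V=\omega_d$. Call the set $W$ and write $\operatorname{vol}W=\eta V$. We may assume $\eta>0$. Let $f_0$ be the function $f$ for the unit ball. Since $f(y)=(\mathbf 1_L*\mathbf 1_L)(2y)$, we have $\int_Lf=\int_{\mathbb B}f_0$. Applying (V3) to $F=2(L\setminus W)$ and passing to complements gives

$$t\eta V^2\ \ge\ \int_Wf\ \ge\ \int_{1-\eta\le\|y\|^d\le1}f_0(y)\,dy.$$

The part of this shell with $\|y\|^d\le1-\eta/2$ has volume $\eta V/2$. There $1-\|y\|\ge\eta/(2d)$, by Bernoulli's inequality.

For $y\ne0$, the set $(\mathbb B-y)\cap(y-\mathbb B)$ contains the double cone whose base is a $(d-1)$-ball of radius $\sqrt{1-\|y\|}$ in $y^\perp$ and whose two heights are $1-\|y\|$. As $2\omega_{d-1}\ge\omega_d$, we get $f_0(y)\ge\frac Vd(1-\|y\|)^{(d+1)/2}$. It follows that

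$$t\ge\frac1{2d}\Big(\frac{\eta}{2d}\Big)^{(d+1)/2}.$$

Now use $(2d)^{2/(d+1)}\le3$. ∎

**Theorem 4.** *Let $L$ and $B=-B$ be convex bodies in $\mathbb R^d$, $d\ge2$. Let $x_1,\dots,x_N$ and $u_1,\dots,u_N$ satisfy $x_j+B\subseteq L$ and*

$$u_j^T(x_j-x_i)>2\big(h_L(u_j)-u_j^Tx_j\big)\qquad(i<j).\tag{6}$$

*Then*

$$N\le42\cdot6^d\Big(\frac{\operatorname{vol}L}{\operatorname{vol}B}\Big)^{\frac{d-1}{2d}}.$$

*Proof.* Put $V=\operatorname{vol}L$, $b=\operatorname{vol}B$, $L_j=L-x_j$, $M_j=M(x_j)$ and $\mu_j=\operatorname{vol}M_j$. Condition (6) forces $u_j\ne0$ for $j\ge2$ and does not involve $u_1$. So we may assume $h_{L_j}(u_j)=1$ for all $j$. Then $u_j\in L_j^\circ$, and $u_j^T(x_j-x_i)>2$ for $i<j$. Fix $\mu>0$. We count the indices with $\mu_j\le\mu$ and those with $\mu_j>\mu$ separately.

*Small regions.* Let

$$W_j:=\tfrac23u_j+\tfrac13L_j^\circ\subseteq L_j^\circ\subseteq B^\circ.$$

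Let $i<j$ and $u\in W_j$. Since $x_i-x_j\in L_j$, we have $u^T(x_j-x_i)>\frac43-\frac13=1$. Since $x_j-x_i\in L_i$, this shows $u\notin L_i^\circ$. Thus the $W_j$ are pairwise disjoint, and

$$\sum_j\operatorname{vol}L_j^\circ\le3^d\operatorname{vol}B^\circ.$$

We have $M_j^\circ=\operatorname{conv}(L_j^\circ\cup-L_j^\circ)$. Hence (V1) and (V2) give

$$\operatorname{vol}L_j^\circ\ge\frac{\pi^d}{2^d\,d!\,\mu_j},\qquad\operatorname{vol}B^\circ\le\frac{(2\pi)^d}{d!\,b}.$$

Consequently $\sum_j1/\mu_j\le12^d/b$, and so

$$\#\{j\mid\mu_j\le\mu\}\le12^d\mu/b.\tag{7}$$

*Large regions.* The sets $C_j:=x_j+\frac12M_j\subseteq L$ are pairwise disjoint. Indeed, suppose $x_i+\frac12m_i=x_j+\frac12m_j$ with $i<j$, $m_i\in M_i$ and $m_j\in M_j$. Put $s=u_j^T(x_j-x_i)>2$. From $x_i+m_i\in L$ we get $u_j^Tm_i\le1+s$, and from $x_j-m_j\in L$ we get $-u_j^Tm_j\le1$. Then $2s=u_j^T(m_i-m_j)\le s+2$, a contradiction.

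If $y=x_j+\frac12m\in C_j$, then $x_j=\frac23y+\frac13(x_j-m)$ with $x_j-m\in L$. Hence $\frac23M(y)\subseteq M_j$, which gives $(2/3)^df(y)\le\mu_j$. For $\mu_j>\mu$ it follows that

$$2^{-d}=\int_{C_j}\frac{dy}{\mu_j}\le\int_{C_j}\frac{dy}{\max\{\mu,(2/3)^df(y)\}}.$$

We sum over these $j$, and then use Fubini's theorem and Lemma 3. With $\alpha=2/(d+1)$,

$$
\begin{aligned}
2^{-d}\,\#\{j\mid\mu_j>\mu\}
&\le\int_\mu^\infty\operatorname{vol}\{y\in L\mid f(y)\le(3/2)^ds\}\,\frac{ds}{s^2}\\
&\le\frac{6d\,(3/2)^{d\alpha}}{1-\alpha}\Big(\frac V\mu\Big)^{1-\alpha}
\le41d\Big(\frac V\mu\Big)^{\frac{d-1}{d+1}}.
\end{aligned}\tag{8}
$$

Finally, put $\Lambda=(V/b)^{(d-1)/(2d)}$ and choose $\mu=2^{-d}b\Lambda$. Then (7) and (8) give $N\le(6^d+41d\,4^d)\Lambda$. Since $d\,4^d\le6^d$, the claim follows. ∎

For a general MOCP, we call a sequence of pairs $(w^j,o^j)\in\Delta\times\Gamma[X]$ *$\varepsilon$-separated* if

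$$(w^j)^To^j=\phi(w^j)\ \text{ for all }j,\qquad (w^j)^T(o^i-o^j)>\varepsilon\ \text{ for }i<j.$$

**Corollary 5.** *The length of an $\varepsilon$-separated sequence is at most*

*(i) $42\cdot6^p(1+R/\varepsilon)^{(p-1)/2}$ for a general MOCP;*

*(ii) $42\cdot6^q\big(9\,r(Y_\varepsilon)/(\varepsilon\sqrt q)\big)^{(q-1)/2}$ for (MOCP$_A$) with $A=A_k$.*

*Proof.* (i) Take $x_j=o^j$, $u_j=-w^j$, $B=[-\varepsilon/2,\varepsilon/2]^p$ and $L=\operatorname{conv}\Gamma[X]+B$. Then $h_L(u_j)-u_j^Tx_j=\varepsilon/2$, so (6) holds. Apply Theorem 4 and use $\operatorname{vol}L\le(R+\varepsilon)^p$.

(ii) Write $o^j=Ax_j$ with $x_j\in Y$. Take $u_j=-A^Tw^j$, $B=\frac\varepsilon2S_A$ and $L=Y+B$. By (4), $h_L(u_j)-u_j^Tx_j=h_B(u_j)\le\varepsilon/2$, so (6) holds again. By Proposition 2,

$$\Big(\frac{\operatorname{vol}L}{\operatorname{vol}B}\Big)^{1/q}\le\frac{2\,\omega_q^{1/q}\,r(Y_\varepsilon)}{\varepsilon}\le\frac{9\,r(Y_\varepsilon)}{\varepsilon\sqrt q}.$$

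Theorem 4 with $d=q$ completes the proof. ∎

## 4 Error bounds for the primal algorithm

We use the algorithm in the form considered in [16]. A *run* is any execution of it, with arbitrary choices of vertices and of optimal solutions.

> **Algorithm 1** (primal Benson type algorithm)
>
> 1. Set $\mathcal P_{outer}:=\{y\in\mathbb R^p\mid y_l\ge\phi(e^l),\ l=1,\dots,p\}$.
> 2. If all vertices of $\mathcal P_{outer}$ have been accepted, return $\mathcal P_{outer}$. Otherwise choose a vertex $v$ that has not been accepted.
> 3. Compute solutions $(x,z)$ of (P$_2(v)$) and $w$ of (D$_2(v)$).
> 4. If $z>\varepsilon$, make a *cut*: intersect $\mathcal P_{outer}$ with $\{y\mid w^Ty\ge\phi(w)\}$. Otherwise accept $v$. Go to step 2.

Nothing confines the vertices to a fixed bounded set, and this obstructs a direct packing argument. We avoid the difficulty by comparing only cuts whose weights have the same support. Let $v^j,z_j,w^j$ and $o^j=\Gamma(x^j)$ be the data of the $j$-th cut.

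**Proposition 6.** *Take finitely many cuts whose weights have the same support. Listed in reverse order, their pairs $(w^j,o^j)$ are $\varepsilon$-separated.*

*Proof.* By (5), $(w^j)^To^j=\phi(w^j)$. Let cut $i$ precede cut $j$. The vertex $v^j$ satisfies the earlier cut, so $(w^i)^Tv^j\ge(w^i)^To^i$. By (5), the vectors $o^j$ and $v^j+z_je$ agree on the common support. Hence

$$(w^i)^To^j=(w^i)^Tv^j+z_j>(w^i)^To^i+\varepsilon.\qquad∎$$

We first apply this to general programs.

**Proposition 7.** *For a general MOCP, every run of Algorithm 1 stops. It makes at most $42\cdot12^p(1+R/\varepsilon)^{(p-1)/2}$ cuts, and*

$$\mathcal P_{outer}+\varepsilon e\subseteq\mathcal P\subseteq\mathcal P_{outer}.$$

*Proof.* There are fewer than $2^p$ supports, so the bound follows from Proposition 6 and Corollary 5(i). Each polyhedron that occurs has finitely many vertices. Hence the run stops.

All cuts are valid for $\mathcal P$. At the end, $v+\varepsilon e\in\mathcal P$ for every vertex $v$. The first inclusion follows because $\mathcal P_{outer}$ is the convex hull of its vertices plus $\mathbb R^p_+$. ∎

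For (CPP), the exponent is governed by the dimension of $Y$, whatever the value of $k$.

**Theorem 8.** *Let an instance of (CPP), $1\le k\le q$ and $\varepsilon>0$ be given. Every run of Algorithm 1 on (MOCP$_A$) with $A=A_k$ stops after*

$$N\le42\cdot24^q\Big(\frac{9\,r(Y_\varepsilon)}{\varepsilon\sqrt q}\Big)^{\frac{q-1}2}\tag{9}$$

*cuts. The polytope $Y_{outer}\supseteq Y$ has at most $N+q+k$ facets, and*

$$d_H(Y_{outer},Y)\le\varepsilon\kappa(A_k)\le C\sqrt{q/k}\;r(Y_\varepsilon)\,N^{-2/(q-1)}.$$

*Proof.* There are fewer than $2^{q+k}\le4^q$ supports, so (9) follows from Proposition 6 and Corollary 5(ii). The set $Y_{outer}$ is described by $N+q+k$ inequalities. Propositions 1 and 7 give the inclusion and the first error bound. Inequality (9) can be rewritten as

$$\varepsilon N^{2/(q-1)}\le9\,(42\cdot24^q)^{2/(q-1)}\,\frac{r(Y_\varepsilon)}{\sqrt q}.$$

The factor $(42\cdot24^q)^{2/(q-1)}$ is bounded for $q\ge2$. Multiplying by $\kappa(A_k)\le2q/\sqrt{3k}$ gives the second error bound. ∎

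For $k=q$ the error $\varepsilon\sqrt q$ is attained.

**Example 9.** Let $A=A_q$ and $Y=\{y\in[-\varepsilon,\varepsilon]^q\mid e^Ty\le0\}$. Since $q\ge2$, all values $\phi(e^l)$ equal $-\varepsilon$. The only initial vertex is $-\varepsilon e$, and it is accepted because $0\in Y$. Thus $Y_{outer}=[-\varepsilon,\varepsilon]^q$, whose point $\varepsilon e$ has distance $\varepsilon\sqrt q$ from $Y$.

## 5 Error bounds for the dual algorithm

For a finite nonempty set $O\subseteq\Gamma[X]$ put

$$\mathcal D(O):=\{(w,\tau)\in\Delta\times\mathbb R\mid\tau\le w^To\ \text{ for all }o\in O\}.$$

After dropping the redundant coordinate $w_p$, this is the outer approximation of the lower image used in [14, 16].

> **Algorithm 2** (dual Benson type algorithm)
>
> 1. Compute a solution $\bar x$ of (P$_1(\bar w)$) for some $\bar w\in\Delta$ with $\bar w>0$. Set $O:=\{\Gamma(\bar x)\}$.
> 2. If all vertices of $\mathcal D(O)$ have been accepted, return $\mathcal P_{inner}:=\operatorname{conv}O+\mathbb R^p_+$. Otherwise choose a vertex $(w,\tau)$ that has not been accepted.
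> 3. Compute a solution $x$ of (P$_1(w)$).
> 4. If $\tau-\phi(w)>\varepsilon$, make a *cut*: add $\Gamma(x)$ to $O$. Otherwise accept $(w,\tau)$. Go to step 2.

Put $(w^0,o^0)=(\bar w,\Gamma(\bar x))$. Let $(w^j,\tau_j)$ be the vertex and $o^j$ the new point of the $j$-th cut.

**Proposition 10.** *For a general MOCP, the sequence $(w^j,o^j)_{j\ge0}$ is $\varepsilon$-separated. Every run of Algorithm 2 stops after at most $42\cdot6^p(1+R/\varepsilon)^{(p-1)/2}$ cuts, and*

$$\mathcal P+\varepsilon e\subseteq\mathcal P_{inner}\subseteq\mathcal P.$$

*Proof.* For $i<j$ we have $(w^j)^To^i\ge\tau_j>(w^j)^To^j+\varepsilon$. Corollary 5(i) bounds the number of cuts, and termination follows as before.

At the end, $\tau\le\phi(w)+\varepsilon$ holds at all vertices of $\mathcal D(O)$. Since $\phi$ is concave, it holds on all of $\mathcal D(O)$. Thus $\min_{o\in O}w^To\le\phi(w)+\varepsilon$ for every $w\in\Delta$. The separation theorem gives the first inclusion. The second holds because $O\subseteq\Gamma[X]$. ∎

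**Theorem 11.** *Let an instance of (CPP), $1\le k\le q$ and $\varepsilon>0$ be given. Every run of Algorithm 2 on (MOCP$_A$) with $A=A_k$ stops. Its number $N$ of cuts satisfies (9) with $6^q$ in place of $24^q$. The polytope $Y_{inner}\subseteq Y$ has at most $N+1$ vertices, and*

$$d_H(Y_{inner},Y)\le\varepsilon\kappa(A_k)\le C\sqrt{q/k}\;r(Y_\varepsilon)\,N^{-2/(q-1)}.$$

*Proof.* The bound on $N$ follows from Proposition 10 and Corollary 5(ii). Write $o^j=Ay^j$ with $y^j\in Y$. Proposition 1(ii), applied to $Z=\operatorname{conv}\{y^0,\dots,y^N\}$, gives $Y_{inner}=Z$ and the first error bound. The second follows as in Theorem 8. ∎

The example for the dual algorithm in [16] extends to all admissible matrices.

**Example 12.** Let $Y=\varepsilon T_A$. Since $At\ge0$ implies $t=0$, Stiemke's lemma gives $\bar w\in\Delta$ with $\bar w>0$ and $A^T\bar w=0$. We may therefore start with $O=\{0\}$. The vertices $(e^l,0)$ of $\mathcal D(O)$ are accepted, because $\phi(e^l)\ge-\varepsilon$. Hence $Y_{inner}=\{0\}$, and the error is exactly $\varepsilon\kappa(A)$.

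Ivanov [9] proved that an intersection of $2q$ half-spaces containing $\mathbb B\subset\mathbb R^q$ has a point of norm at least $\sqrt q$. By Example 12, the bound $\varepsilon\sqrt q$ is therefore the best possible among matrices with $2q$ rows of norm at most one. The lower bound in the next section needs no such normalization.

## 6 Tightness of the bounds

The examples above depend on $\varepsilon$ and involve no cuts. We now show that on a fixed ellipsoid every run has, up to an absolute factor, the worst-case error.

**Proposition 13.** *Let $A$ be admissible with $p\le2q$ rows, and let $U$ be an invertible matrix formed by $q$ of them. Let $Y=U^{-1}[\mathbb B]$. There is $\varepsilon_0>0$ such that every run of Algorithm 1 or 2 with $\varepsilon\le\varepsilon_0$ has $N\ge1$ and*

$$d_H(Y_{approx},Y)\ge2^{-20}\,\varepsilon\kappa(A),\qquad\varepsilon\ge\frac{N^{-2/(q-1)}}{64\sqrt q}.$$

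*Proof.* In the coordinates $Uy$ the body is $\mathbb B$ and the matrix is $A'=AU^{-1}$. The runs are unchanged. Put $T'=T_{A'}=U[T_A]$ and $Y'=U[Y_{approx}]$. For unit vectors $\nu$ let $\gamma(\nu):=|h_{Y'}(\nu)-1|$. By Proposition 1 and the identity $h_{U[K]}(\nu)=h_K(U^T\nu)$,

$$\gamma(\nu)\le\varepsilon h_{T'}(\nu),\qquad d_H(Y_{approx},Y)\ge\frac{\gamma(\nu)}{\|U^T\nu\|},\qquad\kappa(A)=\max_{\|\nu\|=1}\frac{h_{T'}(\nu)}{\|U^T\nu\|}.\tag{10}$$

For $w\in\Delta$ put $u(w)=-(A')^Tw$. If $u(w)\ne0$, the unique minimizer of $w^TA'y$ on $\mathbb B$ is $\zeta(w)=u(w)/\|u(w)\|$. We define a set $Z$ of at most $N+p$ unit vectors.

* For Algorithm 1, $Z$ consists of all $\zeta(w)$ with $u(w)\ne0$, where $w$ is the weight of a cut or one of the $e^l$. Then $Y'=\{y\mid\zeta^Ty\le1\text{ for all }\zeta\in Z\}$.
* For Algorithm 2, every cut has $u(w^j)\ne0$ by Proposition 10. Here $Z$ consists of the $\zeta(w^j)$, $j\ge1$, together with the normalized initial point of $\mathbb B$ if that point is nonzero. Then $Y'\subseteq\operatorname{conv}(Z\cup\{0\})$.

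Suppose that a unit vector $\nu$ has distance at least $\delta\in(0,1]$ from $Z$. Then $\zeta^T\nu\le1-\delta^2/2$ for all $\zeta\in Z$. In the first case $\nu/(1-\delta^2/2)\in Y'$, and in the second $h_{Y'}(\nu)\le1-\delta^2/2$. In both cases,

$$\operatorname{dist}(\nu,Z)\ge\delta\quad\Longrightarrow\quad\gamma(\nu)\ge\delta^2/2.\tag{11}$$

*The error.* Let $\nu^*$ attain the maximum in (10), and put $\rho=\sqrt{\varepsilon h_{T'}(\nu^*)}$. Take $\varepsilon$ so small that $\rho\le1$ and that all unit vectors $\nu$ within distance $\rho$ of $\nu^*$ satisfy

$$h_{T'}(\nu)\ge\tfrac12h_{T'}(\nu^*),\qquad\|U^T\nu\|\le2\|U^T\nu^*\|.$$

By Propositions 6 and 10, the cuts split into at most $2^p$ sequences that are $\varepsilon$-separated. Let $\zeta'$ and $\zeta=\zeta(w)$ come from two cuts of one such sequence, in this order. Then $u(w)^T(\zeta-\zeta')>\varepsilon$, and (4) gives $\|u(w)\|\,h_{T'}(\zeta)\le1$. Hence

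$$\|\zeta-\zeta'\|^2=2\zeta^T(\zeta-\zeta')>2\varepsilon h_{T'}(\zeta).$$

If both points were within $\rho/2$ of $\nu^*$, the left side would be at most $\rho^2$ and the right side at least $\rho^2$. So at most $2^p+p\le32^{q-1}$ points of $Z$ lie within $\rho/2$ of $\nu^*$.

Project these points orthogonally to $(\nu^*)^\perp$. By comparing $(q-1)$-dimensional volumes, balls of radius $2^{-9}\rho$ around the projections cannot cover the centred ball of radius $\rho/8$. Let $\xi$ be an uncovered point of that ball, and put

$$\nu=\xi+\sqrt{1-\|\xi\|^2}\,\nu^*.$$

Then $\nu$ has distance at least $2^{-9}\rho$ from the points just considered. Since $\|\nu-\nu^*\|\le\rho/4$, it has distance at least $\rho/4$ from the other points of $Z$. By (11), $\gamma(\nu)\ge2^{-19}\rho^2$. Now (10) gives the first claim.

*The number of cuts.* The matrix $A'$ contains the rows of the identity matrix, so $t\ge-e$ on $T'$. For a unit vector $\nu\le0$, (10) gives $\gamma(\nu)\le\varepsilon\|\nu\|_1\le\varepsilon\sqrt q$. Put $\delta=2(\varepsilon\sqrt q)^{1/2}$, which is at most one for small $\varepsilon$. By (11), the balls of radius $\delta$ around $Z$ cover all such $\nu$.

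After dropping the last coordinate, these balls cover an orthant of the unit ball in $\mathbb R^{q-1}$. Thus

$$N+p\ge(2\delta)^{-(q-1)}=(16\varepsilon\sqrt q)^{-(q-1)/2}.$$

For small $\varepsilon$ the right side is at least $2p$, so $N\ge p$ and $2N\ge N+p$. Since $2^{2/(q-1)}\le4$, the second claim follows. All restrictions on $\varepsilon$ depended on $A$ and $U$ only. ∎

To choose $U$ we use the following result.

**Theorem 14** (Tikhomirov [22]). *There is an absolute constant $c_0>0$ with the following property. If a polytope $Q\subset\mathbb R^d$ has $m$ vertices, $d+1\le m\le2d$, and $\mathbb B\subseteq Q\subseteq\lambda\mathbb B$, then $\lambda\ge c_0d/\sqrt{m-d}$.*

**Lemma 15.** *Let $A$ be admissible with $q+k$ rows, $1\le k\le q$. Then some $q$ of its rows form a matrix $U$ with $\kappa(A)\,|\det U|^{1/q}\ge c\,q/\sqrt k$.*

*Proof.* The claim is invariant under scaling, so let $\kappa(A)=1$. By polarity, the convex hull $Q$ of the rows contains $\mathbb B$.

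We choose rows successively for $j=q,q-1,\dots,1$. Let $E_j$ be the $j$-dimensional orthogonal complement of the $q-j$ rows already chosen. Select a row whose projection to $E_j$ has maximal length $\lambda_j$. Then $|\det U|=\prod_j\lambda_j$.

The projection $Q_j$ of $Q$ to $E_j$ contains the unit ball of $E_j$ and lies in the centred ball of radius $\lambda_j$. The rows already chosen project to its interior point $0$. Hence $Q_j$ has at most $j+k$ vertices.

For $j\ge k$, Theorem 14 gives $\lambda_j\ge c_0j/\sqrt k$.

For $j<k$, the polytope $Q_j$ is covered by at most $\binom{j+k}{j}\le(2k)^j/j!$ simplices spanned by $0$ and $j$ vertices. Each has volume at most $\lambda_j^j/j!$. On the other hand, $Q_j$ contains a cube of side $2/\sqrt j$. Using $j!\ge(j/3)^j$, we obtain

$$\lambda_j\ge\frac{j^{3/2}}{9k}=\frac19\cdot\frac j{\sqrt k}\cdot\sqrt{\frac jk}.$$

With $c_1=\min\{c_0,1/9\}$ it follows that

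$$|\det U|\ge c_1^q\,\frac{q!}{k^{q/2}}\Big(\frac{k!}{k^k}\Big)^{1/2}\ge\Big(\frac{c_1q}{3\sqrt{3k}}\Big)^q.\qquad∎$$

**Theorem 16.** *Let $A$ be any admissible matrix with $q+k$ rows, $1\le k\le q$. There is an ellipsoid $Y$ such that, for all sufficiently small $\varepsilon$, every run of Algorithm 1 or 2 on (MOCP$_A$) satisfies*

$$d_H(Y_{approx},Y)\ge c\sqrt{q/k}\;r(Y)\,N^{-2/(q-1)}.$$

*For $A=A_k$, and in particular for the program studied in [16], one can take $Y=\mathbb B$.*

*Proof.* For $Y=U^{-1}[\mathbb B]$ we have $r(Y)=|\det U|^{-1/q}$. Proposition 13 gives

$$d_H(Y_{approx},Y)\ge2^{-26}\,\frac{\kappa(A)\,|\det U|^{1/q}}{\sqrt q}\;r(Y)\,N^{-2/(q-1)}.$$

Choose $U$ by Lemma 15. For $A=A_k$, take instead $U=I$ and use $\kappa(A_k)^2\ge\sum_jq_j^2\ge q^2/k$. ∎

Since $r(Y_\varepsilon)\to r(Y)$ as $\varepsilon\to0$, this matches Theorems 8 and 11 up to an absolute constant.

**Remark 17.** For $k=q$, the order in (2) cannot be improved by any method of inner or outer approximation. We recall the standard argument. Let a polytope have Hausdorff distance $\delta$ from $\mathbb B$. Suppose that it lies in $\mathbb B$ and has $m$ vertices, or contains $\mathbb B$ and has $m$ facets. Then every unit vector is within $\sqrt{2\delta}$ of a vertex or of a unit facet normal, respectively. Projecting to $\mathbb R^{q-1}$ and comparing volumes gives $\delta\ge\frac12m^{-2/(q-1)}$.

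## 7 Error bounds for a primal-dual algorithm

Algorithms 1 and 2 also solve a scalar problem at each accepted vertex, and $N$ does not count these. We now bound all scalar problems for a method that maintains both approximations. It uses only weighted sums of the original $q+1$ objectives. Steps of this kind are known, see [7, 17]. Our contribution is the estimate.

Let $S$ be the unit ball of an arbitrary norm on $\mathbb R^q$. For $u\ne0$ put $\lambda=\max\{0,u_1,\dots,u_q\}$, and let $w(u)\in\Delta$ be proportional to $(\lambda e-u,\lambda)$. For $A=A_1$, problem (P$_1(w(u))$) maximizes $u^Ty$ over $Y$.

> **Algorithm 3** (primal-dual algorithm)
>
> 1. Solve (P$_1(e^l)$) for $l=1,\dots,q+1$. Let $Y_{inner}$ be the convex hull of the resulting points of $Y$. Set $Y_{outer}:=\{y\mid(A_1y)_l\ge\phi(e^l)\text{ for all }l\}$.
> 2. If all vertices of $Y_{outer}$ lie in $Y_{inner}+\varepsilon S$, return both polytopes. Otherwise choose a vertex $v$ outside this set.
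> 3. Find the least $z$ such that $v\in a+zS$ for some $a\in Y_{inner}$, and fix such a point $a$. Choose an outer normal $u$ of $Y_{inner}+zS$ at $v$ with $h_S(u)=1$.
> 4. Solve (P$_1(w(u))$) to obtain $y\in Y$ with $u^Ty=h_Y(u)$. Replace $Y_{inner}$ by $\operatorname{conv}(Y_{inner}\cup\{y\})$ and intersect $Y_{outer}$ with $\{y'\mid u^Ty'\le u^Ty\}$. Go to step 2.

**Theorem 18.** *Every run of Algorithm 3 stops with*

$$Y_{inner}\subseteq Y\subseteq Y_{outer}\subseteq Y_{inner}+\varepsilon S.$$

*The total number $N$ of weighted sum problems solved satisfies*

$$N\le28\cdot19^q\Big(\frac{\operatorname{vol}(Y+\varepsilon S)}{\operatorname{vol}(\varepsilon S)}\Big)^{\frac{q-1}{2q}}.$$

*Moreover, $Y_{inner}$ has at most $N$ vertices and $Y_{outer}$ has at most $N$ facets. For $S=\mathbb B$,*

$$d_H(Y_{inner},Y_{outer})\le\varepsilon\le C\,r(Y+\varepsilon\mathbb B)\,N^{-2/(q-1)}.$$

*Proof.* It suffices to prove the bound on $N$, since the other statements then follow from the construction. Let $v^j,a^j,z_j,u_j,y^j$ be the data of iteration $j$. By steps 2 and 3 we have $z_j>\varepsilon$, the point $a^j$ maximizes $u_j$ on the current inner polytope, and $u_j^T(v^j-a^j)=z_j$. Put $B=\frac\varepsilon9S$.

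First consider the iterations with $u_j^T(y^j-a^j)>\varepsilon/4$. For these,

$$u_j^T(y^j-y^i)>\varepsilon/4>2h_B(u_j)\qquad(i<j).$$

So Theorem 4 applies to their pairs $(y^j,u_j)$ with $L=Y+B$.

For each remaining iteration put $x_j=a^j+\frac{\varepsilon}{z_j}(v^j-a^j)$. This point lies in $Y+\varepsilon S$ and in the current outer polytope. It satisfies

$$u_j^Tx_j=u_j^Ta^j+\varepsilon\ge h_Y(u_j)+\tfrac34\varepsilon.$$

Let $L=Y+\frac{10}9\varepsilon S$, so that $x_j+B\subseteq L$. For two such iterations $i<j$ we have $u_i^Tx_j\le h_Y(u_i)$. Therefore

$$u_i^T(x_i-x_j)\ge\tfrac34\varepsilon>\tfrac{13}{18}\varepsilon\ge2\big(h_L(u_i)-u_i^Tx_i\big).$$

Thus Theorem 4 applies to any finite number of these pairs $(x_j,u_j)$, taken in reverse order.

Put $\Theta=\operatorname{vol}(Y+\varepsilon S)/\operatorname{vol}(\varepsilon S)\ge1$. In both cases $L$ lies in a translate of $\frac{10}9(Y+\varepsilon S)$, so $\operatorname{vol}L/\operatorname{vol}B\le10^q\Theta$. Including step 1, we obtain

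$$N\le q+1+84\cdot6^q\,10^{(q-1)/2}\,\Theta^{\frac{q-1}{2q}}\le28\cdot19^q\,\Theta^{\frac{q-1}{2q}}.\qquad∎$$

If $Y$ has width at least $\varepsilon$, then $\operatorname{vol}(Y+\varepsilon\mathbb B)/\operatorname{vol}Y$ is bounded in terms of $q$. Hence the case $S=\mathbb B$ contains the bound of Arya and Mount [4]. The case $S=Y$ gives the bound of [18] for symmetric bodies. Theorem 18 provides the volume dependence of the former together with the singly exponential constant of the latter, for every body and every norm.

## 8 Conclusion

The primal and dual Benson type algorithms stop under every vertex selection rule. Applied to (CPP) with $q+k$ suitably chosen linear objectives, $1\le k\le q$, their worst-case error for small tolerance has the order $\sqrt{q/k}\,r(Y)N^{-2/(q-1)}$. No other choice of $q+k$ linear objectives gives a smaller order. Passing from $q+1$ to $2q$ objectives lowers the bound of [16] from $\varepsilon\sqrt{q^2+q-1}$ to $\varepsilon\sqrt q$, and the bound (9) on the cuts stays the same. The primal-dual method reaches the optimal order with the original objectives, even when all programs over $X$ are counted. We have not optimized the absolute constants. The estimates do not include the cost of vertex enumeration or of the distance computations on the approximating polytopes.
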